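\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\band}{\operatorname{band}}
\newcommand{\svdb}{\textup{\textsc{svdb}}}
\newcommand{\opt}{\textup{\textsc{Opt}}}
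\newcommand{\error}{\textup{\textsc{Error}}}
\newcommand{\minerror}{\textup{\textsc{MinError}}}
\newcommand{\allrange}{\textup{\textsc{AllRange}}}
\newcommand{\allpred}{\textup{\textsc{AllPredicate}}}

\title{Optimal error of query sets beyond the matrix mechanism:\\
when the singular value bound holds for every private algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix mechanism answers linear queries under $(\epsilon,\delta)$-differential privacy by adding correlated Gaussian noise. Li and Miklau bounded its total squared error from below by the singular values of the workload. For general workloads and arbitrary mechanisms, their bound has been known only after giving up a factor of order $\log(1/\delta)$.

This work determines when nothing need be given up. To every workload and strategy we attach a number $\kappa$, the value of a semidefinite program that does not involve the privacy parameters.

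Our main result is that, for fixed $\epsilon$ and fixed small $\delta$, the fraction of the strategy's error that the best of \emph{all} private mechanisms can save lies between $\Omega(\kappa^5)$ and $O(1/\log(3/\kappa))$, uniformly in the dimensions. So the matrix mechanism is asymptotically optimal, leading constant included, if and only if $\kappa\to0$. We obtain an explicit spectral condition under which the singular value bound holds for every mechanism with its exact constant. Range queries, marginals and data cubes meet it.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} requires that answers to queries be noisy, and the amount of noise depends on how the queries relate to one another. The matrix mechanism \cite{LHRMM} exploits these relations. It measures a set of strategy queries with Gaussian noise and derives the workload answers from those measurements.

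Li and Miklau \cite{LM} showed how far this can go. If a workload $\W$ over $n$ cells has singular values $\lambda_1,\dots,\lambda_n$, then every strategy has total squared error at least
\[
\svdb(\W)=\tfrac1n(\lambda_1+\dots+\lambda_n)^2
\]
times the Gaussian variance needed for one counting query. Their theorem is conditional, since it concerns only instances of the matrix mechanism. Later work \cite{NTZ,ENU,HUU} extended it to all mechanisms, but with the Gaussian variance, roughly $2\ln(1/\delta)/\epsilon^2$, replaced by $\Omega(1/\epsilon^2)$. That loss cannot be avoided for all workloads, because Laplace noise answers a histogram with variance $2/\epsilon^2$ per cell.

Several questions remain. For which workloads does the full bound hold against every algorithm? Can they be recognized from the workload matrix? Once the best strategy has been found, when is it still worth looking for a different kind of mechanism? We answer these questions through the following contributions.

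\begin{itemize}
\item Our main result is a lower bound for every $(\epsilon,\delta)$-differentially private mechanism, including biased and data-dependent ones (Theorem~\ref{thm:lower}). It matches the error of a strategy, with the exact constant, as a quantity that we call the \emph{defect} of the strategy tends to zero.

\item We show that the condition is also necessary. A strategy whose defect stays away from zero is beaten by a constant factor (Theorem~\ref{thm:main}).

\item We bound the defect by a formula in $\W^T\W$, which is exact when the symmetries of $\W^T\W$ act transitively on the cells. This gives the optimal error over all mechanisms, up to a factor $1+o(1)$, for multi-dimensional range queries, $k$-way marginals and data cubes (Theorem~\ref{thm:examples}).
\end{itemize}

Note that these results are asymptotic. Our two estimates of the possible saving vanish together, but at different rates, and the constants are too weak to be of numerical use at practical domain sizes. Error is measured on the worst database, so algorithms that exploit small or sparse databases are not ruled out.

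Section~\ref{sec:def} fixes definitions and Section~\ref{sec:mm} calibrates the matrix mechanism. Section~\ref{sec:bound} states the main theorems and proves the lower bound. Section~\ref{sec:analysis} proves the converse and treats examples. Sections~\ref{sec:compare} and~\ref{sec:related} discuss earlier work. Appendix~\ref{app} contains all remaining proofs.

\section{Definitions \& Background}\label{sec:def}

\subsection{Workloads \& mechanisms}

A database is a vector $\x\in\mathbb{Z}_{\ge0}^n$ of cell counts. Two databases are neighbors if they differ by one in a single cell. A workload is a nonzero real $m\times n$ matrix $\W$.

\begin{definition}[Privacy and optimal error]
A mechanism $\MM$ with outputs in $\R^m$ is $(\epsilon,\delta)$-differentially private if $\Pr[\MM(\x)\in S]\le e^\epsilon\Pr[\MM(\x')\in S]+\delta$ for all neighbors $\x,\x'$ and all Borel sets $S$. The optimal error of $\W$ is
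\[
\opt(\W)=\inf_{\MM}\ \sup_{\x}\ \E|\MM(\x)-\W\x|^2,
\]
where the infimum is over all such mechanisms.
\end{definition}

With $\epsilon$ understood, a random vector $Z$ is \emph{$\delta$-private along} a vector $a$ if
\[
\Pr[Z\in S]\le e^\epsilon\Pr[Z-a\in S]+\delta\quad\text{for all Borel }S.
\]
This property survives adding an independent vector to $Z$. It also survives applying one linear map to both $Z$ and $a$.

\subsection{Linear algebra notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of singular values, and $\|\cdot\|_4^4$ for the sum of fourth powers of the entries. For a random variable, $\|Y\|_2=(\E Y^2)^{1/2}$. The pseudoinverse of $\A$ is $\A^+$, and $\preceq$ is the semidefinite order. An \emph{isometry} is a possibly rectangular matrix $\Q$ with $\Q^T\Q=\I$. We put $\partial_a=\langle a,\nabla\rangle$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $G,G'$ denote standard Gaussian vectors and $N$ a standard Gaussian scalar, independent of everything else.

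\section{The Exactly Calibrated Matrix Mechanism}\label{sec:mm}

In this section we set the noise of the matrix mechanism as low as privacy allows, which is necessary before leading constants can be compared.

Let $\ell(y)=\max(0,1-e^{\epsilon-y})$. By \cite{BW}, Gaussian noise of variance $v$ per coordinate, added to queries of $L_2$ sensitivity one, is $(\epsilon,\delta)$-differentially private exactly when $\delta\ge g(v)$, where for $u=v^{-1/2}$
\begin{equation}\label{eq:g}
g(v)=\E\,\ell\Big(uN+\frac{u^2}2\Big)
=\Phi\Big(\frac u2-\frac\epsilon u\Big)-e^\epsilon\Phi\Big(-\frac u2-\frac\epsilon u\Big)
=\int_0^u\phi\Big(\frac\epsilon y-\frac y2\Big)dy .
\end{equation}
We set $g(0)=1$. The function $g$ is continuous and decreasing, and $g(v)\le(2\pi v)^{-1/2}$.

\begin{definition}[Noise levels]
For $0<\delta<1$ let $P^*(\epsilon,\delta)=g^{-1}(\delta)$. For $\delta>0$ let
\[
\bar P(\epsilon,\delta)=\inf\{\E\rho:\ \rho\ge0\text{ is a random variable with }\E g(\rho)\le\delta\}.
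\]
The pair $(\epsilon,\delta)$ is \emph{admissible} if $\epsilon>0$ and $P^*(\epsilon,\delta)\ge\max(\epsilon^{-2},1/4)$.
\end{definition}

Thus $\bar P$ allows the variance to be random. It is nonincreasing in $\delta$ and vanishes for $\delta\ge1$. For each $\epsilon>0$, all sufficiently small $\delta>0$ are admissible.

\begin{proposition}[Calibration]\label{prop:cal}
\begin{enumerate}
\item[(i)] If $0<\epsilon\le1$ and $0<\delta\le\epsilon/13$, then $(\epsilon,\delta)$ is admissible.
\item[(ii)] If $(\epsilon,\delta)$ is admissible and $P^*=P^*(\epsilon,\delta)$, then $\bar P(\epsilon,\delta+y)\ge P^*-y/|g'(P^*)|$ for all $y\ge0$. In particular $\bar P(\epsilon,\delta)=P^*$.
\item[(iii)] Let $P(\epsilon,\delta)=2\ln(2/\delta)/\epsilon^2$ be the constant used in \cite{LM}. For fixed $\epsilon>0$, we have $P^*(\epsilon,\delta)/P(\epsilon,\delta)\to1$ as $\delta\to0$.
\end{enumerate}
\end{proposition}
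The proof is in App.~\ref{app:cal}.

A \emph{strategy} for $\W$ is a $q\times n$ matrix $\A$ with $\W\A^+\A=\W$. We always scale it so that its columns satisfy $\max_i|a_i|=1$, and we write $\B=\W\A^+$. The matrix mechanism releases $\B(\A\x+\sqrt{P^*}\,G)$. Its error is
\[
\error_\A(\W)=P^*(\epsilon,\delta)\,\|\B\|_F^2,
\]
and $\minerror(\W)$ is the minimum over $\A$. With this calibration, the main theorem of \cite{LM} reads $\minerror(\W)\ge P^*(\epsilon,\delta)\,\svdb(\W)$.

\section{The Unconditional Bound}\label{sec:bound}

In this section we replace $\minerror$ by $\opt$. We state the results in Section~\ref{sec:state}, prove the lower bound in Section~\ref{sec:proof}, and apply it to $\epsilon$-differential privacy in Section~\ref{sec:pure}.

\subsection{The defect \& the bound}\label{sec:state}

Given a strategy $\A$ and a probability vector $p$ on the cells, put
\[
\CC=\frac{\B^T\B}{\|\B\|_F^2},\qquad
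\CC_p=\sum_ip_i\,a_ia_i^T,\qquad
k_s(i,j)=a_i^Te^{-s\CC_p}a_j .
\]

\begin{definition}[Defect]
The \emph{localization} of $p$ and the \emph{defect} of $\A$ are
\[
\loc(p)=\int_0^\infty\sum_{i,j}p_ip_j\,k_s(i,j)^4\,ds,\qquad
\kappa(\W,\A)=\inf_p\big\{\|\CC-\CC_p\|_*+\loc(p)\big\}.
\]
\end{definition}

The first term compares $\A$ with other strategies: $\CC=\CC_p$ is the optimality condition that comes from the dual of the strategy selection problem. To interpret the second, note that when $p_i>0$ the vector $a_i$ lies in the range of $\CC_p$, so
\begin{equation}\label{eq:two}
\int_0^\infty\sum_jp_j\,k_s(i,j)^2\,ds=\int_0^\infty a_i^T\CC_pe^{-2s\CC_p}a_i\,ds=\frac{|a_i|^2}2 .
\end{equation}
Localization is small when, for most cells, this sum of squares is made up of small values of $k_s$.

Since $|k_s|\le1$, equation \eqref{eq:two} gives $\kappa\le5/2$. Also $\kappa>0$. Indeed, if $\|\CC-\CC_p\|_*\le1/2$, then $p_i|a_i|^2\ge1/(2n)$ for some $i$, and $k_s(i,i)\ge e^{-s}|a_i|^2$ gives $\loc(p)\ge(2n)^{-4}/4$.

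\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c_0$ such that, for every workload $\W$, every strategy $\A$ with defect $\kappa$, and all $\epsilon\ge0$ and $\delta\ge0$,
\[
\opt(\W)\ \ge\ \|\B\|_F^2\left(\bar P\big(\epsilon,\ \delta+c_0\kappa^{1/200}\big)-\frac{c_0}{\ln(3/\kappa)}\right).
\]
\end{theorem}

\begin{theorem}[Characterization]\label{thm:main}
Let $(\epsilon,\delta)$ be admissible. There are $c_1,c_2>0$, depending only on $\epsilon$ and $\delta$, such that for every workload $\W$ and every strategy $\A$ with defect $\kappa$,
\[
c_1\,\kappa^5\ \le\ 1-\frac{\opt(\W)}{\error_\A(\W)}\ \le\ \frac{c_2}{\ln(3/\kappa)} .
\]
In particular, along any sequence of workloads, $\opt(\W)/\minerror(\W)\to1$ if and only if the defects of their optimal strategies tend to zero.
\end{theorem}

The right inequality follows from Theorem~\ref{thm:lower} and Prop.~\ref{prop:cal}(ii), because $\kappa^{1/200}=O(1/\ln(3/\kappa))$. The left inequality is proved in Section~\ref{sec:converse}. The defect does not involve $\epsilon$ or $\delta$. Hence asymptotic optimality at one admissible pair implies it at all of them.

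We now connect the defect to the singular value bound. Let $d_0$ be the largest diagonal entry of $\sqrt{\W^T\W}$, and let $\X=\sqrt{\W^T\W}/d_0$.

\begin{definition}[Spectral defect]
\[
\kappa_0(\W)=1-\frac{\tr\X}n+\frac1n\int_0^\infty\big\|\X e^{-s\X}\big\|_4^4\,ds .
\]
\end{definition}

Call $\W$ \emph{transitive} if the permutations of cells that preserve $\W^T\W$ act transitively.

\begin{proposition}\label{prop:defect}
\begin{enumerate}
\item[(i)] The function $\loc$ is convex, and $\kappa(\W,\A)$ is the value of a semidefinite program of size polynomial in $n$ and $q$.
\item[(ii)] The strategy $\A=\X^{1/2}$ has $\kappa(\W,\A)\le\kappa_0(\W)\le3/2$ and $\|\B\|_F^2\ge\svdb(\W)$.
\item[(iii)] If $\W$ is transitive, this strategy has $\kappa(\W,\A)=\kappa_0(\W)$ and $\|\B\|_F^2=\svdb(\W)$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:cal}. Combining it with the two theorems and Prop.~\ref{prop:cal} gives the following.

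\begin{corollary}[Unconditional singular value bound]\label{cor:svd}
For admissible $(\epsilon,\delta)$ and every workload,
\[
\opt(\W)\ge\Big(1-\frac{c_2}{\ln(3/\kappa_0(\W))}\Big)P^*(\epsilon,\delta)\,\svdb(\W).
\]
If $\W$ is transitive, then also $\opt(\W)\le(1-c_1\kappa_0(\W)^5)\,P^*(\epsilon,\delta)\,\svdb(\W)$. If $\epsilon>0$ is fixed and $\delta\to0$, then all workloads with $\kappa_0(\W)\le\delta^{200}$ satisfy
\[
\opt(\W)\ge(1-o(1))\,\frac{2\ln(2/\delta)}{\epsilon^2}\,\svdb(\W).
\]
\end{corollary}

\subsection{Proof of the lower bound}\label{sec:proof}

The proof shows that, after slight smoothing, \emph{any} noise has a nearly quadratic log-density along most of the directions $a_i$. Along such a direction the noise behaves like a Gaussian of random variance, in both privacy and error.

The first lemma replaces a mechanism by a single noise vector.

\begin{lemma}\label{lem:noise}
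Suppose an $(\epsilon,\delta)$-differentially private mechanism has error at most $\mathcal{E}\|\B\|_F^2<\infty$ on every database, and let $K\ge1$. Then there is a random vector $Z_0\in\R^q$ that is $(\delta+2K^{-1/2})$-private along every $a_i$, and for which $\Sigma_0=\E Z_0Z_0^T$ satisfies $\Sigma_0\preceq K\I$ and $\tr(\CC\Sigma_0)\le\mathcal{E}$.
\end{lemma}

For $t>0$, let $e^{-V_t}$ be the density of $Z_0+\sqrt t\,G$. The second lemma approximates $V_t$ by a function whose third derivative has a dimension-free bound.

\begin{lemma}\label{lem:regular}
Let $p$ be a probability vector and $0<h\le\tau$. There are $t\in[\tau,2\tau]$ and a smooth function $U$ such that, with $Z=Z_0+\sqrt t\,G$,
\[
\sum_ip_i\,\E\big(\partial_{a_i}V_t(Z)-\partial_{a_i}U(Z)\big)^2
+\frac{h^2}2\sum_ip_i\,\E\big\|\nabla^2\partial_{a_i}U(Z)\big\|_F^2\le\frac h{\tau^2}.
\]
Moreover $\|\partial_aV_t(Z)\|_2\le t^{-1/2}$, $\|\partial_aU(Z)\|_2\le t^{-1/2}$ and $\|\partial_a^2U(Z)\|_2<\infty$ whenever $|a|\le1$.
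\end{lemma}

The third lemma is the only place where localization is used. It says that a symmetric tensor obeying such a bound nearly vanishes on most triples $(a_i,a_i,a_i)$.

\begin{lemma}\label{lem:tensor}
If $\loc(p)\le\gamma$ with $\gamma>0$, then the support of $p$ has a subset $J$ with $p(J)\ge1-\sqrt\gamma$ such that every symmetric $3$-tensor $T$ satisfies
\[
\sum_{i\in J}p_i\,T(a_i,a_i,a_i)^2\le3\gamma^{1/4}\sum_ip_i\,\|T(a_i,\cdot,\cdot)\|_F^2 .
\]
\end{lemma}

The fourth lemma treats one direction.

\begin{lemma}\label{lem:line}
Let $Z$, $t$ and $U$ be as in Lemma~\ref{lem:regular}, with $t\le1$ and $\Sigma_0\preceq K\I$ for some $K\ge1$. Suppose $Z$ is $\delta'$-private along $a$, where $|a|\le1$, and that
\[
\beta^2=\E\big(\partial_aV_t(Z)-\partial_aU(Z)\big)^2+\E\big(\partial_a^3U(Z)\big)^2<\infty.
\]
Then $\rho=1/\max(\partial_a^2U(Z),1/K)$ satisfies
\begin{align}
\E g(\rho)&\le\delta'+K^{-1/2}+\big(6K+2e^{1/(2t)}\big)\beta,\label{eq:priv}\\
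\E\langle a,Z\rangle^2&\ge|a|^4\,\E\rho-6K^3t^{-1/2}\beta.\label{eq:var}
\end{align}
\end{lemma}

The four lemmas are proved in App.~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\kappa$ is below any given universal constant. Otherwise a large $c_0$ makes the $\bar P$ term zero. Put
\[
\gamma=2\kappa,\qquad K=\gamma^{-1/100},\qquad \tau=1/\ln K,\qquad h=\gamma^{1/8},
\]
so that $K$ is large and $h\le\tau\le1/2$. Choose $p$ with $\|\CC-\CC_p\|_*+\loc(p)\le\gamma$. Given a mechanism of error $\mathcal{E}\|\B\|_F^2$, take $Z_0$ from Lemma~\ref{lem:noise}, then $t,U,Z$ from Lemma~\ref{lem:regular}, and $J$ from Lemma~\ref{lem:tensor}.

For $i\in J$, let $\beta_i$ and $\rho_i$ be the quantities of Lemma~\ref{lem:line} for $a=a_i$ and $\delta'=\delta+2K^{-1/2}$. Apply Lemma~\ref{lem:tensor} to $T=\nabla^3U(Z)$ and take expectations. Together with Lemma~\ref{lem:regular}, this gives
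\[
\sum_{i\in J}p_i\beta_i^2\le\frac h{\tau^2}+3\gamma^{1/4}\frac2{h\tau^2}=\frac{7\gamma^{1/8}}{\tau^2}.
\]
Draw a cell $\iota$ from $p$ conditioned on $J$, independently of $Z$. Since $p(J)\ge1/2$, we have $\E\beta_\iota\le4K^{-25/4}\ln K\le K^{-6}$. Since $e^{1/(2t)}\le K$, inequality \eqref{eq:priv} gives $\E g(\rho_\iota)\le\delta+4K^{-1/2}$. Therefore
\begin{equation}\label{eq:rho}
\E\rho_\iota\ge\bar P(\epsilon,\delta+4K^{-1/2}).
\end{equation}

Next, $\rho_i\le K$ and $\sum_ip_i(1-|a_i|^4)\le2\tr(\CC-\CC_p)\le2\gamma$. So \eqref{eq:var} gives
\[
\sum_ip_i\,\E\langle a_i,Z\rangle^2\ge\sum_{i\in J}p_i|a_i|^4\,\E\rho_i-\frac1K
\ge\E\rho_\iota-K\sqrt\gamma-2K\gamma-\frac1K .
\]
The left side equals $\tr(\CC_p\Sigma_0)+t\tr\CC_p$, which is at most $\mathcal{E}+K\gamma+2\tau$. Hence $\mathcal{E}\ge\E\rho_\iota-3\tau$. The theorem follows from \eqref{eq:rho}, because $4K^{-1/2}\le5\kappa^{1/200}$ and $3\tau\le600/\ln(3/\kappa)$.
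\end{proof}

\subsection{Bounding error under $\epsilon$-differential privacy}\label{sec:pure}

Li and Miklau also noted that the Laplace version of the matrix mechanism has error at least $\svdb(\W)/\epsilon^2$. Theorem~\ref{thm:lower} allows $\delta=0$. With Props.~\ref{prop:cal} and~\ref{prop:defect}, it gains an unbounded factor, against all mechanisms.

\begin{corollary}
Fix $\epsilon>0$ and let $\delta=0$. As $\kappa_0(\W)\to0$,
\[
\opt(\W)\ge(1-o(1))\,\frac{\ln(1/\kappa_0(\W))}{100\,\epsilon^2}\,\svdb(\W).
\]
\end{corollary}

\section{Analysis of the Bound}\label{sec:analysis}

In this section we show that a small defect is necessary. We then evaluate the defect on common workloads.

\subsection{The necessity of a small defect}\label{sec:converse}

Two lemmas are needed. The first says that a localized strategy can be rotated so that its columns have large entries.

\begin{lemma}\label{lem:round}
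For every $p$ there is an isometry $\Q$ with $\sum_ip_i\|\Q a_i\|_4^4\ge\loc(p)^{5/4}/32$.
\end{lemma}

The second says that slightly heavy-tailed noise hides large entries better than Gaussian noise does. For $0<\eta\le1/12$, let $\xi$ have independent coordinates with density $\phi(y)(1+\eta H_4(y))$, where $H_4(y)=y^4-6y^2+3\ge-6$. These coordinates are symmetric and have variance one.

\begin{lemma}\label{lem:kurt}
Fix $\epsilon$ and $0<u_0<u_1$. Let $b$ be a vector of any dimension with $u=|b|\in[u_0,u_1]$. Then $\xi$ is $\delta_b$-private along $b$, where
\[
\delta_b=g(u^{-2})-\eta\,\chi(u)\|b\|_4^4+O(\eta^{4/3}),\qquad
\chi(u)=\frac1{u^3}\,\phi\Big(\frac\epsilon u-\frac u2\Big)\Big(\frac{3\epsilon^2}{u^2}+\frac{u^2}4-3\Big).
\]
The implied constant depends only on $\epsilon,u_0,u_1$.
\end{lemma}

Both lemmas are proved in App.~\ref{app:converse}.

\begin{proof}[Proof of the left inequality in Theorem~\ref{thm:main}]
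Constants in this proof depend only on $\epsilon$ and $\delta$. Let $\sigma^2=P^*(\epsilon,\delta)$ and $\zeta=\kappa^{5/4}/100$. Admissibility gives $\epsilon\sigma\ge1$, so $\chi(1/\sigma)>0$.

\emph{A gain for every cell.} Consider pairs $(\HH,\Q)$ in which $\HH$ is symmetric with $-\I\preceq\HH\preceq\I$ and $\Q$ is an isometry. To such a pair attach the vector $v\in\R^n$ with
\[
v_i=a_i^T\HH a_i-\tr(\HH\CC)+\|\Q a_i\|_4^4 .
\]
By trace norm duality and Lemma~\ref{lem:round}, for each $p$ some pair has
\[
\langle p,v\rangle\ge\|\CC-\CC_p\|_*+\loc(p)^{5/4}/32\ge(\kappa/2)^{5/4}/32>\zeta .
\]
So no hyperplane separates the convex hull of these vectors from $[\zeta,\infty)^n$, and the two sets meet. That is, there is a finitely supported random pair $(\HH,\Q)$ with $\E v_i\ge\zeta$ for all $i$.

\emph{The mechanism.} Let $\theta>0$ be small. Draw the pair $(\HH,\Q)$ and set
\[
\HH'=\HH-\tr(\HH\CC)\I,\qquad \DD=(\I+\theta\HH')^{1/2},\qquad \tilde\sigma^2=\frac{\sigma^2}{1+\theta\zeta/2}.
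\]
Measure $y=\Q\DD^{-1}\A\x+\tilde\sigma\xi$ and release $\B\DD\Q^Ty$. The output is unbiased. Since $\tr(\HH'\CC)=0$, its error is $\tilde\sigma^2\|\B\|_F^2$.

\emph{Privacy.} Fix a cell $i$ and condition on the pair. A change in cell $i$ shifts $y/\tilde\sigma$ by plus or minus $\Q\DD^{-1}a_i/\tilde\sigma$. The sign is immaterial because $\xi$ is symmetric. Appending a coordinate cannot improve privacy, so it suffices to consider
\[
b=\tilde\sigma^{-1}\Big(\Q\DD^{-1}a_i,\ \sqrt{(1-\theta)(1-|a_i|^2)}\Big).
\]
Put $m_i=a_i^T\HH'a_i+1-|a_i|^2$. As $|\tr(\HH\CC)|\le1$, we have $m_i\ge a_i^T\HH a_i-\tr(\HH\CC)$. Moreover
\[
|b|^2=\sigma^{-2}\big(1+\theta(\zeta/2-m_i)+O(\theta^2)\big),\qquad
\|b\|_4^4\ge\sigma^{-4}\|\Q a_i\|_4^4-O(\theta).
\]
Let $c=\sigma^2|g'(\sigma^2)|$ and choose $\eta=c\,\sigma^4\theta/\chi(1/\sigma)$. Lemma~\ref{lem:kurt} gives
\[
\delta_b\le\delta+c\,\theta\big(\zeta/2-m_i-\|\Q a_i\|_4^4\big)+O(\theta^{4/3})
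\le\delta+c\,\theta(\zeta/2-v_i)+O(\theta^{4/3}).
\]
Averaging over the pair, the mechanism is $(\epsilon,\delta-c\,\theta\zeta/2+O(\theta^{4/3}))$-differentially private. Take $\theta$ to be a small constant times $\zeta^3$. The mechanism is then $(\epsilon,\delta)$-differentially private, and $\tilde\sigma^2/\sigma^2\le1-\Omega(\zeta^4)=1-\Omega(\kappa^5)$.
\end{proof}

\subsection{Workloads on which the bound holds}

One cause of a small defect is a spectrum spread over many scales. Let $\X_{(y,2y]}$ be the part of the spectral decomposition of $\X$ with eigenvalues in $(y,2y]$. Let $\band(\W)$ be the largest diagonal entry of any such matrix.

\begin{proposition}\label{prop:band}
For every workload, $\kappa_0(\W)\le1-\frac1n\tr\X+O(\band(\W)^2)$.
\end{proposition}

For a transitive workload, $\tr\X=n$, and $\band(\W)$ is the largest share of $\sum_j\lambda_j$ contributed by singular values in one interval $(y,2y]$. This criterion covers range queries and data cubes. Marginals have a small defect for a different reason, which is hypercontractivity.

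\begin{theorem}\label{thm:examples}
For fixed admissible $(\epsilon,\delta)$, we have $\opt(\W)=(1+o(1))\,P^*(\epsilon,\delta)\,\svdb(\W)$ for each of the following.
\begin{enumerate}
\item[(i)] The workload $\allrange(d_1,\dots,d_k)$ of all boxes in a $d_1\times\dots\times d_k$ grid, with $k$ fixed and $\min_jd_j\to\infty$. Here $\kappa_0=O(\sum_j1/\ln d_j)$.
\item[(ii)] The full data cube on $k\to\infty$ attributes, each with a fixed number $d\ge2$ of values. Here $\kappa_0=O_d(1/k)$.
\item[(iii)] All $k$-way marginals on $d\to\infty$ binary attributes, with $1\le k\le d/100$. Here $\kappa_0\le(81k/d)^{k/2}$.
\end{enumerate}
\end{theorem}

Both results are proved in App.~\ref{app:examples}.

\subsection{Workloads on which the bound fails}

A bound that is exactly tight for the matrix mechanism may still fail for other mechanisms.

\begin{example}
The workload $\allpred(n)$ of all $0/1$ queries has $\W^T\W=2^{n-2}(\I+\mathbf{1}\mathbf{1}^T)$, so it is transitive. On $\mathbf{1}^\perp$ the matrix $\X$ has the eigenvalue $x=n/(n-1+\sqrt{n+1})$. The diagonal entries of $\X e^{-s\X}$ alone give $\kappa_0\ge(1-1/n)^4x^3/4\to1/4$. By Corollary~\ref{cor:svd}, every strategy is beaten by a constant factor.
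\end{example}

Singular values alone cannot decide whether the bound holds.

\begin{example}
Let $d$ be a power of two and $n=2^d$. Let the columns of $\W_1$ be all vectors in $\{\pm1\}^d$. Let the columns of $\W_2$ be the vectors $\sqrt d\,e_j$, each repeated $n/d$ times. Both workloads are transitive, and both have exactly $d$ nonzero singular values, all equal to $\sqrt n$. In both cases $\X=\W^T\W/d$ and $\X e^{-s\X}=e^{-sn/d}\X$, so $\kappa_0=d\|\X\|_4^4/(4n^2)$. This is at most $3/(4d)$ for $\W_1$ and equals $1/4$ for $\W_2$.
\end{example}

\section{Comparison of Bounds}\label{sec:compare}

Table~\ref{tab} compares lower bounds by the fraction of the Gaussian error that they certify. The bounds for general workloads and mechanisms lose a factor that grows as $\delta\to0$. The earlier bounds that keep the leading constant restrict the mechanism. Theorem~\ref{thm:main} keeps the constant for all mechanisms, under a hypothesis that cannot be weakened.

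\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
Source & Mechanisms & Queries & Fraction certified\\ \hline
\cite{LM} & matrix mechanism & all workloads & $1$ when $\svdb$ is tight\\
\cite{NTZ} & all & all workloads & $\Omega(1/(\log^2m\,\log(1/\delta)))$\\
\cite{ENU} & all & all workloads & $\Omega(1/\log(1/\delta))$\\
\cite{SU} & all & one-way marginals & $\Omega(1)$\\
\cite{WBP} & additive noise & all shifts in a Euclidean ball & $1-o(1)$\\ \hline
Theorem~\ref{thm:main} & all & all workloads & $1-o(1)$ exactly when $\kappa\to0$
\end{tabular}
\caption{Lower bounds relative to the error of the best Gaussian noise, each in the range of parameters assumed by its source.}\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

The matrix mechanism is due to Li et al.~\cite{LHRMM}. The singular value bound, the strategy $\X^{1/2}$, and its optimality among strategies when $\X$ has constant diagonal are due to Li and Miklau \cite{LM}. Henzinger et al.~\cite{HUU} rederived the bound from a semidefinite program and applied it to continual counting and parity queries. Nikolov and Tang \cite{NT} give a dual formula for the best Gaussian noise in terms of distributions on the domain, which is the origin of the weights $p$ used here.

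Nikolov et al.~\cite{NTZ} and Edmonds et al.~\cite{ENU} proved that correlated Gaussian noise is approximately optimal among all mechanisms. The latter use a reduction to additive noise due to Bhaskara et al.~\cite{BDKT}. The averaging step in Lemma~\ref{lem:noise} is a version of that reduction that leaves $\epsilon$ unchanged. Steinke and Ullman \cite{SU} obtained the right dependence on $\delta$ for one-way marginals, up to a constant.

The closest work on exact constants assumes that the answer can move in any direction of a Euclidean ball. Dong et al.~\cite{DSZ} prove a central limit theorem for the privacy loss of certain log-concave noises and combine it with the Cram\'er--Rao inequality. One of their hypotheses is that the log-density obeys a second-order expansion along most directions. Lemmas~\ref{lem:regular} and~\ref{lem:tensor} derive a property of that kind for arbitrary noise from a condition on the workload. Wei et al.~\cite{WBP} use rotational symmetry to show that Gaussian noise is asymptotically optimal among additive noises. The random variance in $\bar P$ and the tangent argument of Prop.~\ref{prop:cal}(ii) appear in their paper. A workload has finitely many columns and need have no symmetry, so their reduction is not available here. In the other direction, non-Gaussian noise is known to be better for a single query \cite{GDGK} and in some low-dimensional settings \cite{WBP}.

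Our analytic tools are classical. They are the projection identity for scores \cite{Stam,Blachman}, Hermite and Edgeworth expansions, and Stein's method \cite{Stein} in its interpolation form. Choosing a good noise level by pigeonhole follows the pattern of correlation rounding and of measure decompositions by Gaussian observations \cite{RT,Eldan}.

\section{Conclusion}

We have shown that one number, computed from a workload and a strategy, decides whether any private algorithm can improve on that strategy by a constant factor. When its spectral version is small, the singular value bound gives the optimal error over all mechanisms, with the exact constant. The true order of the saving, between $\kappa^5$ and $1/\log(1/\kappa)$, remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Calibration \& the Defect}\label{app:cal}

\begin{proof}[Proof of Proposition~\ref{prop:cal}]
(i) By \eqref{eq:g}, $g(\epsilon^{-2})\ge\int_0^\epsilon\phi(\epsilon/y)\,dy=\epsilon(\phi(1)-\Phi(-1))>\epsilon/13$.

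(ii) With $u=v^{-1/2}$ we have $-g'(v)=\frac{u^3}2\phi(\epsilon/u-u/2)$. The logarithmic derivative of this expression in $u$ is $3/u+\epsilon^2/u^3-u/4$. It is decreasing, positive for $u\le2$, and eventually negative. So $g$ is concave on $[0,v_1]$ and convex on $[v_1,\infty)$ for some $v_1<1/4$. The tangent to $g$ at $P^*$ therefore lies below $g$ on $[v_1,\infty)$.

At $v=P^*$ we have $u\le\min(\epsilon,2)$, so $\delta\le\Phi(u/2-\epsilon/u)\le1/2$. The value of the tangent at $0$ is $\delta+\frac u2\phi(\epsilon/u-u/2)<1=g(0)$. By concavity the tangent also lies below $g$ on $[0,v_1]$. Hence $\E g(\rho)\ge\delta+g'(P^*)(\E\rho-P^*)$ for every $\rho\ge0$, which gives the inequality. The constant $\rho=P^*$ shows that $\bar P(\epsilon,\delta)\le P^*$.

(iii) For small $u$ the integrand in \eqref{eq:g} increases on $(0,u]$. Bound the integral above by $u$ times the value at $u$, and below by $u^2$ times the value at $u-u^2$. This gives $\ln g(v)\sim-\epsilon^2v/2$ as $v\to\infty$.
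\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
(i) Let $S_p=\sum_ip_ia_i^{\otimes4}$. Let $\LL_p$ be the sum of the four operators that apply $\CC_p$ to one tensor factor. Both are linear in $p$. The vector $S_p$ lies in the range of $\LL_p$, and $e^{-s\LL_p}=(e^{-s\CC_p})^{\otimes4}$. Hence $\loc(p)=S_p^T\LL_p^+S_p$. By Schur complements, $\loc(p)\le y$ if and only if
$\left[\begin{smallmatrix}\LL_p&S_p\\S_p^T&y\end{smallmatrix}\right]\succeq0$.
The trace norm also has a semidefinite representation.

(ii) The matrix $\A=\X^{1/2}$ has the same row space as $\W$, and its largest column norm is one. Also $\B^T\B=d_0^2\X$. Since $\tr\X\le n$,
\[
\|\B\|_F^2=d_0^2\tr\X=\frac n{\tr\X}\,\svdb(\W)\ge\svdb(\W).
\]
For uniform $p$ we have $\CC_p=\X/n$, while $\CC=\X/\tr\X$. So $\|\CC-\CC_p\|_*=1-\frac1n\tr\X$. Furthermore $k_s(i,j)=(\X e^{-s\X/n})_{ij}$. Rescaling $s$ by $n$ shows that the objective at $p$ equals $\kappa_0(\W)$. By \eqref{eq:two}, it is at most $3/2$.

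(iii) Now $\X$ has constant diagonal, so $\tr\X=n$. The permutations that preserve $\W^T\W$ commute with $\A$ and $\CC$, and therefore preserve the objective. By convexity, the uniform $p$ is a minimizer.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\Pi=\B^+\B$, the orthogonal projection onto the range of $\CC$. Put
\[
Y_\x=\B^+(\MM(\x)-\W\x)=\B^+\MM(\x)-\Pi\A\x .
\]
Privacy gives $\Pr[Y_{\x+e_i}\in S]\le e^\epsilon\Pr[Y_\x-\Pi a_i\in S]+\delta$. Let $Y=Y_\x$ for $\x$ uniform on $\{0,\dots,\lceil K\rceil-1\}^n$. The laws of $\x$ and $\x+e_i$ are within $1/K$ in total variation. So $Y$ is $(\delta+1/K)$-private along $\Pi a_i$. Since $\B\B^+$ is an orthogonal projection, $\Sigma=\E YY^T$ satisfies $\tr(\CC\Sigma)\le\mathcal{E}$.

Regard $\Sigma$ as an operator on the range of $\Pi$. Let $\Pi'$ project onto the span of its eigenvectors with eigenvalue at most $K$, and define
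\[
Z_0=\Pi'Y+\sqrt K(\I-\Pi')G .
\]
Then $\Sigma_0\preceq K\I$ and $\Pi\Sigma_0\Pi\preceq\Sigma$, so $\tr(\CC\Sigma_0)\le\mathcal{E}$. Shifting the Gaussian term by $-(\I-\Pi')a_i$ changes any probability by at most $(2\pi K)^{-1/2}$. After this shift, use the privacy of $\Pi'Y$ along $\Pi'a_i$. The total additive term is at most $\delta+2K^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Write $Z_t=Z_0+\sqrt t\,G$ and $Z_t'=Z_t+\sqrt h\,G'$. The function $V_t$ is smooth, and its derivatives at $z$ are polynomials in the conditional moments of $z-Z_0$ given $Z_t=z$. These moments grow polynomially in $z$, because by Jensen's inequality
\[
\E\big[e^{|z-Z_0|^2/2t}\,\big|\,Z_t=z\big]=1\big/\E e^{-|z-Z_0|^2/2t}\le e^{\E|z-Z_0|^2/2t}.
\]
This justifies the differentiations below.

Differentiating the convolution formulas for the densities gives
\[
\nabla V_t(Z_t)=\E[G\mid Z_t]/\sqrt t,\qquad
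\nabla V_{t+h}(Z_t')=\E[\nabla V_t(Z_t)\mid Z_t'] .
\]
By the first identity, $\|\partial_aV_t(Z_t)\|_2\le t^{-1/2}$ for $|a|\le1$. Thus $\mathcal{I}(t)=\sum_ip_i\E(\partial_{a_i}V_t(Z_t))^2$ lies in $[0,1/t]$. By the second,
\begin{equation}\label{eq:drop}
\sum_ip_i\,\E\big(\partial_{a_i}V_t(Z_t)-\partial_{a_i}V_{t+h}(Z_t')\big)^2=\mathcal{I}(t)-\mathcal{I}(t+h).
\end{equation}
Sum over $t=\tau+jh$ for $0\le j\le\lfloor\tau/h\rfloor$. There are at least $\tau/h$ terms, and their total is at most $1/\tau$. So some $t\in[\tau,2\tau]$ makes \eqref{eq:drop} at most $h/\tau^2$.

For this $t$ put $U(z)=\E V_{t+h}(z+\sqrt h\,G')$. Fix $z$ and $a$, and let $F(y)=\partial_aV_{t+h}(z+\sqrt h\,y)$. Then $\E F(G')=\partial_aU(z)$. Bessel's inequality for the Hermite polynomials of degrees one and two gives
\[
\operatorname{Var}F(G')\ge|\E\nabla F(G')|^2+\tfrac12\|\E\nabla^2F(G')\|_F^2
=h|\nabla\partial_aU(z)|^2+\tfrac{h^2}2\|\nabla^2\partial_aU(z)\|_F^2 .
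\]
Also $\E(\partial_aV_t(z)-F(G'))^2=(\partial_aV_t(z)-\partial_aU(z))^2+\operatorname{Var}F(G')$. Integrating over $z=Z_t$ and using \eqref{eq:drop} proves the main inequality. The degree-one term shows that $\|\partial_a^2U(Z)\|_2<\infty$. Finally, Jensen's inequality gives $\|\partial_aU(Z)\|_2\le\|\partial_aV_{t+h}(Z_t')\|_2\le t^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Let $J$ consist of the $i$ with $p_i>0$ and $\sum_jp_j\int_0^\infty k_s(i,j)^4ds\le\sqrt\gamma$. Markov's inequality gives $p(J)\ge1-\sqrt\gamma$. By \eqref{eq:two} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:three}
\sum_jp_j\int_0^\infty|k_s(i,j)|^3ds\le\gamma^{1/4}\qquad(i\in J).
\end{equation}
Restricting $T$ to the range of $\CC_p$ preserves the left side of the claim and does not increase the right side. So assume that $\CC_p$ is invertible. Let
\[
\LL=\CC_p\otimes\I\otimes\I+\I\otimes\CC_p\otimes\I+\I\otimes\I\otimes\CC_p,
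\quad\text{so that}\quad \LL^{-1}=\int_0^\infty(e^{-s\CC_p})^{\otimes3}ds .
\]
Because $T$ is symmetric, $\langle T,\LL T\rangle=3\sum_ip_i\|T(a_i,\cdot,\cdot)\|_F^2$.

For $i\in J$ put $w_i=\sqrt{p_i}\,\LL^{-1/2}a_i^{\otimes3}$. The Gram matrix of these vectors has entries $\sqrt{p_ip_j}\int k_s(i,j)^3ds$. It is similar to the matrix with entries $p_j\int k_s(i,j)^3ds$. By \eqref{eq:three}, its eigenvalues are at most $\gamma^{1/4}$. Therefore
\[
\sum_{i\in J}p_i\,T(a_i,a_i,a_i)^2=\sum_{i\in J}\langle w_i,\LL^{1/2}T\rangle^2\le\gamma^{1/4}\langle T,\LL T\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Write $V=V_t$ and
\[
S=\partial_aV,\qquad f=\partial_aU,\qquad \alpha=\partial_a^2U,\qquad D=\partial_a^3U,\qquad R=S-f .
\]
These functions are evaluated at $Z$ unless an argument is shown. We have $\|R\|_2,\|D\|_2\le\beta$ and $\|S\|_2,\|f\|_2\le t^{-1/2}$. Integration by parts gives
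\begin{equation}\label{eq:ibp}
\E[\partial_aF]=\E[FS]
\end{equation}
for locally Lipschitz $F$ such that $F$, $\partial_aF$ and $FS$ are integrable. The $L_2$ bounds at hand ensure this in each use below.

\emph{Step 1: the privacy loss is nearly $f+\alpha/2$.} Let $L=V(Z+a)-V(Z)$. Privacy along $a$ means that
\[
\E\ell(L)=\int\max\big(0,\ e^{-V(z)}-e^{\epsilon-V(z+a)}\big)dz\le\delta' .
\]
By Taylor's formula,
\[
L-f-\frac\alpha2=\int_0^1R(Z+sa)\,ds+\int_0^1\frac{(1-s)^2}2D(Z+sa)\,ds .
\]
For any $F$ and $s\in[0,1]$, shifting $G$ and applying Cauchy--Schwarz gives
\[
\E|F(Z+sa)|=\E\big[|F(Z)|\,e^{s\langle a,G\rangle/\sqrt t-s^2|a|^2/2t}\big]\le e^{1/(2t)}\|F(Z)\|_2 .
\]
Since $\ell$ is $1$-Lipschitz, we obtain
\begin{equation}\label{eq:step1}
\E\ell(f+\alpha/2)\le\delta'+2e^{1/(2t)}\beta .
\end{equation}

\emph{Step 2: $f$ may be replaced by a Gaussian of variance $\alpha$.} Let $w(\alpha)$ equal $0$ for $\alpha\le1/K$, equal $1$ for $\alpha\ge2/K$, and be linear in between. Any expression multiplied by $w(\alpha)$ is read as zero when $\alpha\le1/K$.

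Put $\Lambda(\mu,v)=\E\ell(\mu+\sqrt vN)$. Since $0\le\ell'\le1$, differentiating the Gaussian density shows that for $v>0$
\[
0\le\Lambda_\mu\le1,\qquad|\Lambda_{\mu\mu}|\le v^{-1/2},\qquad|\Lambda_{\mu v}|\le1/v,\qquad\Lambda_v=\Lambda_{\mu\mu}/2 .
\]
For $0\le\theta\le\pi/2$ define the continuous function
\[
M(\theta)=\E\big[w(\alpha)\,\Lambda(f\cos\theta+\alpha/2,\ \alpha\sin^2\theta)\big].
\]
Then $M(0)\le\E\ell(f+\alpha/2)$, and $M(\pi/2)=\E[w(\alpha)g(1/\alpha)]$ by \eqref{eq:g}.

For $0<\theta<\pi/2$ let $\psi(f,\alpha)=w(\alpha)\Lambda_\mu(f\cos\theta+\alpha/2,\alpha\sin^2\theta)$. Differentiate $M$, and then apply \eqref{eq:ibp} to $F=\psi(f,\alpha)$, for which $\partial_aF=\alpha\psi_f+D\psi_\alpha$. This gives
\[
M'(\theta)=\sin\theta\;\E[\alpha\psi_f-f\psi]=\sin\theta\;\E[R\psi-D\psi_\alpha].
\]
Here $|\psi|\le1$ and
\[
|\psi_\alpha|=\big|w'\Lambda_\mu+w\Lambda_{\mu\mu}/2+w\sin^2\theta\,\Lambda_{\mu v}\big|\le K+\frac{\sqrt K}{2\sin\theta}+K .
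\]
So $|M'|\le\frac72K\beta$, and $M(\pi/2)\le M(0)+6K\beta$.

If $\alpha<2/K$, then $g(\rho)\le g(K/2)\le K^{-1/2}$. Thus $g(\rho)\le w(\alpha)g(1/\alpha)+K^{-1/2}$ in all cases. With \eqref{eq:step1}, this proves \eqref{eq:priv}.

\emph{Step 3: a weighted Cram\'er--Rao bound.} Let $Y=\langle a,Z\rangle$, so $\|Y\|_2^2\le2K$. As a function of $\alpha$, $\rho$ satisfies $\rho\le K$, $|\rho'|\le K^2$ and $\alpha\rho\le1$. Applying \eqref{eq:ibp} to $Y\rho$ and to $f\rho^2$ gives
\begin{align*}
\E[YS\rho]&=|a|^2\E\rho+\E[Y\rho'D]\ \ge\ |a|^2\E\rho-\sqrt2\,K^{5/2}\beta,\\
\E[S^2\rho^2]&=\E[\alpha\rho^2]+2\E[f\rho\rho'D]+\E[SR\rho^2]\ \le\ \E\rho+3K^3t^{-1/2}\beta .
\end{align*}
Substituting these into $\E Y^2\ge2|a|^2\E[YS\rho]-|a|^4\E[S^2\rho^2]$ proves \eqref{eq:var}.
\end{proof}

\subsection{The Necessity of a Small Defect}\label{app:converse}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
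Assume $\loc(p)>0$ and put $r=\loc(p)^{1/4}/2$. Let $\mu$ be the image of the measure $2\,ds\otimes p$ on $[0,s_0]\times\{1,\dots,n\}$ under $(s,j)\mapsto e^{-s\CC_p}a_j$. It is a finite measure on the unit ball, and $\int vv^Td\mu(v)\preceq\I$. Hence $\int\langle b,v\rangle^4d\mu\le|b|^4$ for all $b$. Choose $s_0$ so large that
\[
\sum_ip_i\int\langle a_i,v\rangle^4d\mu\ge\loc(p)=(2r)^4 .
\]
This is possible because the left side tends to $2\loc(p)$.

Let $v_1,v_2,\dots$ be the finitely many points of a Poisson process of intensity $r\mu$, counted with multiplicity. Put $\Gamma=\sum_jv_jv_j^T$. Since $4\Gamma(\I+\Gamma)^{-2}\preceq\I$, the rows $2v_j^T(\I+\Gamma)^{-1}$ together with the rows of $(\I-4\Gamma(\I+\Gamma)^{-2})^{1/2}$ form an isometry $\Q$. With $\Gamma_j=\Gamma-v_jv_j^T$ we have
\[
(\I+\Gamma)^{-1}v_j=\frac{(\I+\Gamma_j)^{-1}v_j}{1+v_j^T(\I+\Gamma_j)^{-1}v_j},
\]
and the denominator lies in $[1,2]$.

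Mecke's formula \cite{LP} states that $\E\sum_jF(v_j,\Gamma_j)=r\int\E F(v,\Gamma)\,d\mu(v)$ for $F\ge0$. Let $\mathbf{R}=\E(\I+\Gamma)^{-1}$. By this formula and Jensen's inequality,
\[
\E\|\Q a_i\|_4^4\ge r\int\E\langle(\I+\Gamma)^{-1}a_i,v\rangle^4d\mu\ge r\int\langle\mathbf{R}a_i,v\rangle^4d\mu .
\]
Now $0\preceq\I-\mathbf{R}\preceq\E\Gamma\preceq r\I$, so $|a_i-\mathbf{R}a_i|\le r$. The triangle inequality in $L_4(p\otimes\mu)$ gives
\[
\E\sum_ip_i\|\Q a_i\|_4^4\ge r(2r-r)^4=\loc(p)^{5/4}/32 .
\]
Some outcome of $\Q$ does at least as well as the mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kurt}]
We first evaluate the half-space test that is optimal for Gaussian noise. We then show that no test does much better.

\emph{The half-space.} Let $c=b/u$ and $Y=\langle c,\xi\rangle$. The characteristic function of $Y$ is $e^{-\omega^2/2}\prod_j(1+x_j)$, where $x_j=\eta c_j^4\omega^4$. Using $1+x\le e^{\sqrt x}$ for $x\ge0$, we get
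\[
0\le\prod_j(1+x_j)-1-\sum_jx_j\le\Big(\sum_jx_j\Big)^2\prod_j(1+x_j)\le\eta^2\omega^8e^{\sqrt\eta\,\omega^2}.
\]
Since $\sqrt\eta<0.3$, Fourier inversion shows that $Y$ has density $O(1)$ and that, uniformly in $y$,
\[
\Pr[Y>y]=\Phi(-y)+\eta\|c\|_4^4\,\phi(y)(y^3-3y)+O(\eta^2).
\]
Let $y_\pm=\epsilon/u\pm u/2$ and $S_0=\{z:\langle c,z\rangle>y_-\}$. We have $e^\epsilon\phi(y_+)=\phi(y_-)$ and
\[
(y_+^3-3y_+)-(y_-^3-3y_-)=u\,(3\epsilon^2/u^2+u^2/4-3).
\]
Since $\xi-b\in S_0$ exactly when $Y>y_+$, it follows that
\begin{equation}\label{eq:half}
\Pr[\xi\in S_0]-e^\epsilon\Pr[\xi-b\in S_0]=g(u^{-2})-\eta\chi(u)\|b\|_4^4+O(\eta^2).
\end{equation}

\emph{The optimal test.} Let $\nu$ be the density of $\xi$ and let $v(y)=\ln(1+\eta H_4(y))$. Then $L(z)=\ln(\nu(z)/\nu(z+b))$ equals $L_0(z)-R(z)$, where
\[
L_0(z)=\langle b,z\rangle+u^2/2,\qquad R(z)=\sum_j\big(v(z_j+b_j)-v(z_j)\big).
\]
The function $v'$ is odd, and $|v'(y)|+|v''(y)|=O(\eta(1+y^6))$. So at $z=\xi$ the $j$th summand has mean $O(\eta b_j^2)$ and second moment $O(\eta^2b_j^2)$. By independence, $\E R(\xi)^2=O(\eta^2)$.

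The set $S_1=\{L>\epsilon\}$ maximizes $\Pr[\xi\in S]-e^\epsilon\Pr[\xi-b\in S]$, while $S_0=\{L_0>\epsilon\}$. On their symmetric difference, $|L-\epsilon|\le|R|$ and $|L_0-\epsilon|\le|R|$. So replacing $S_0$ by $S_1$ increases \eqref{eq:half} by
\[
\int_{S_0\triangle S_1}\big|\nu(z)-e^\epsilon\nu(z+b)\big|\,dz
\le\int_{|L_0-\epsilon|\le|R|}|R(z)|\big(\nu(z)+e^\epsilon\nu(z+b)\big)dz .
\]
The substitution $z\mapsto-z-b$ turns $\nu(z+b)$ into $\nu(z)$ and changes the signs of $L_0$ and $R$. It therefore suffices to bound the following two expectations, taken at $z=\xi$. For any $y>0$,
\[
\E\big[|R|\,\mathbf{1}\{|L_0\pm\epsilon|\le|R|\}\big]\le y\Pr\big[|L_0\pm\epsilon|\le y\big]+\E R^2/y=O(y^2+\eta^2/y).
\]
Taking $y=\eta^{2/3}$ completes the proof.
\end{proof}

\subsection{Common Workloads}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Write $b=\band(\W)$. For $l\in\mathbb{Z}$ let $\X_l=\X_{(2^l,2^{l+1}]}$ and $m_l=\frac1n\tr\X_l$, so that $\sum_lm_l\le1$. The matrix $\X_le^{-s\X}$ is positive semidefinite. Its entries are at most $be^{-s2^l}$ in absolute value, and its squared Frobenius norm is at most $2^{l+1}nm_le^{-2s2^l}$. With $\omega(y)=y^{1/4}e^{-y}$, this gives
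\[
\|\X_le^{-s\X}\|_4\le(2nb^2m_l/s)^{1/4}\,\omega(s2^l).
\]
We have $\sum_l\omega(s2^l)=O(1)$ uniformly in $s>0$. By the triangle and H\"older inequalities,
\[
\frac1n\|\X e^{-s\X}\|_4^4\le\frac{2b^2}s\Big(\sum_l\omega(s2^l)\Big)^3\sum_lm_l\,\omega(s2^l).
\]
Integrate, using $\int_0^\infty\omega(y)\,dy/y<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
The strategy $\X^{1/2}$ has error $P^*\svdb(\W)\,n/\tr\X$, and $\frac1n\tr\X\ge1-\kappa_0$. By Corollary~\ref{cor:svd}, it is enough to prove the stated estimates of $\kappa_0$, all of which tend to zero.

(i) For $\allrange(n)$ we have $(\W^T\W)_{ij}=\min(i,j)(n+1-\max(i,j))$. This is $(n+1)\LL^{-1}$, where $\LL$ is tridiagonal with entries $-1,2,-1$. The matrix $\LL^{-1/2}$ has the discrete sine vectors as eigenvectors, with eigenvalues $(n+1)r_j$, where
\[
r_j=\frac1{2(n+1)\sin\frac{\pi j}{2n+2}},\qquad
(\LL^{-1/2})_{ii}=\sum_{j=1}^nr_j\Big(1-\cos\frac{2\pi ij}{n+1}\Big).
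\]
Here $\frac1{\pi j}\le r_j\le\frac1{2j}$ and $r_j=\frac1{\pi j}+O(1/n)$. The average diagonal entry is at least $\sum_jr_j\ge\frac1\pi\ln n$. Young's inequality \cite{Young} states that $\sum_{j\le n}\cos(j\theta)/j\ge-1$ for all $n$ and $\theta$. It shows that the largest diagonal entry is at most $\sum_jr_j+O(1)$. So $1-\frac1n\tr\X=O(1/\ln n)$.

Eigenvalues within a factor two of one another have indices in some interval $[j,\pi j]$. They contribute $O(1)$ to any diagonal entry of $\LL^{-1/2}$. So $\band(\W)=O(1/\ln n)$.

In $k$ dimensions, $\X$ is the Kronecker product of the one-dimensional matrices, and normalized traces multiply. Also $\band(\W_1\otimes\W_2)\le\band(\W_1)$. To see this, fix an eigenvector of the second factor and apply the band bound to the first. Then sum over these eigenvectors, using that the second factor has diagonal entries at most one. Prop.~\ref{prop:band} now gives the claim.

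(ii) The workload is the $k$th Kronecker power of the matrix formed by $\I_d$ and an all-ones row, and it is transitive. One factor has the singular value $\sqrt{d+1}$ once and the singular value $1$ with multiplicity $d-1$. Hence the share of the sum of singular values carried by the value $(d+1)^{j/2}$ is the probability of $j$ successes in $k$ independent trials with success probability $\sqrt{d+1}/(\sqrt{d+1}+d-1)$. An interval $(y,2y]$ contains at most two of these values. So $\band(\W)=O_d(k^{-1/2})$, and Prop.~\ref{prop:band} applies.

(iii) Index the cells by $\{\pm1\}^d$ and let $\chi_T(x)=\prod_{j\in T}x_j$. Then
\[
(\W^T\W)_{xy}=2^{-k}\sum_{|T|\le k}\binom{d-|T|}{k-|T|}\chi_T(x)\chi_T(y).
\]
So $\X_{xy}=\sum_{|T|\le k}w_T\chi_T(x)\chi_T(y)$, where $w_T$ is proportional to $\binom{d-|T|}{k-|T|}^{1/2}$ and $\sum_Tw_T=1$. In particular $\tr\X=n$. The sets of size $k$ contribute $\binom dk$ to the normalizing sum, so $\max_Tw_T\le\binom dk^{-1/2}$.

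Bonami's inequality \cite{OD} states that $\E F^4\le9^k(\E F^2)^2$ for a polynomial $F$ of degree at most $k$ in uniform signs. The nonzero eigenvalues of $\X$ are $nw_T$. After rescaling $s$ by $n$, we get
\begin{align*}
\kappa_0(\W)&=\int_0^\infty\E_x\Big(\sum_Tw_Te^{-sw_T}\chi_T(x)\Big)^4ds
\le9^k\int_0^\infty\Big(\sum_Tw_T^2e^{-2sw_T}\Big)^2ds\\
&\le9^k\sum_Tw_T^2\le9^k\binom dk^{-1/2}\le\Big(\frac{81k}d\Big)^{k/2}.\qedhere
\end{align*}
\end{proof}

\end{document}
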